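# Spurious local minima of deep piecewise linear networks fill the range of the loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Networks with piecewise linear activations are known to have infinitely many spurious local minima. The minima behind that theorem, however, all imitate one affine predictor and share one empirical risk. This paper shows that in deep networks, spurious local minima occur nearly everywhere that the output layer permits. Fix any nonlinear piecewise linear activation, a typical large regression sample, and a width above a threshold that depends only on the input and output dimensions. As the depth $L$ grows, the risks of spurious local minima fill almost the whole interval between zero and the risk of the best constant, with gaps exponentially small in $L$. Outside a small fraction of the sample, every prediction vector that cannot be improved by an affine map of the output is a limit of predictions at spurious local minima. For squared loss we prove a matching upper bound: with data and width fixed, the number of distinct risks of spurious local minima is $2^{\Theta(L)}$.

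## 1 Introduction

Neural networks are trained by local search, so it matters what local optimality says about a trained network. He, Wang and Tao (2020) proved that it does not imply global optimality: under mild conditions, a network with piecewise linear activations has infinitely many spurious local minima whenever the data are not affine. Their minima send all samples through one linear piece of each activation and reproduce an affine fit. This leaves open how many different risks local minima can have, and which predictions they can make.

This paper answers both questions for deep networks.

> *For any nonlinear piecewise linear activation, a typical fixed sample and a fixed width, increasing the depth produces spurious local minima exponentially close to every risk value between zero and that of the best constant, apart from two short end intervals.*

We also describe the predictions. Every local minimum satisfies two elementary equations, which come from the output layer. We show that on the bulk of the sample, every solution of these equations is approached by local minima.

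The condition on the data is that the sample contains a bounded number of small patterns, which we call pivots. Large random samples contain them with probability exponentially close to one. This holds for noisy labels, and also for noiseless nonlinear scalar targets under squared loss.

The stronger conclusion has a price. We need sufficient depth, equal hidden widths, input dimension at least two, and a convex regression loss. The existence theorem of He, Wang and Tao covers shallow networks and losses that we do not treat.

**Notations.** We write $u_+=\max(u,0)$ and $u_-=\max(-u,0)$. Samples are identified with their indices, and functions of the input with their values on the samples. The vector $\mathbf e_i$ is the indicator of sample $i$.

## 2 Related work

Yun, Sra and Jadbabaie (2019) built spurious minima of one-hidden-layer networks from an affine fit. He, Wang and Tao (2020), Goldblum et al. (2020) and Ding, Li and Sun (2019) treated deep networks. Christof and Kowalczyk (2024) extended the theorem to all continuous nonpolynomial activations with an affine segment, and bounded the dimension of the set of minima from below. Their minima have the risk of the best affine or the best constant predictor.

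The closest works with several risk levels are those of Liu (2021) and Jentzen and Riekert (2024). Liu fits separate affine functions to groups of samples and shows that larger networks have more such minima. For a fixed sample and a convex loss, this gives at most one level per partition, however large the network is. Jentzen and Riekert obtain up to $m+1$ levels for shallow networks of width $m$. They also prove that no critical point is worse than the best constant. Our result shows that this upper bound is nearly the only restriction on the risk.

Large families of minima are known for specially chosen problems. These include the datasets of Auer, Herbster and Warmuth (1995), the population targets of Ibragimov et al. (2022) and L. Huang et al. (2026), and shallow teacher–student models (Safran and Shamir, 2018; J. Huang et al., 2026; Zimmermann et al., 2026). Bertschinger et al. (2023) encode polynomial systems in the *global* minima of designed datasets. We know of no earlier density theorem for local minima on a fixed finite sample.

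Our proof borrows several ideas. Rescaling to a single turning point of the activation is due to He, Wang and Tao. The importance of nondifferentiable minima was stressed by Laurent and von Brecht (2018). We use exact penalties (Zangwill, 1967), geometric arithmetic in the tradition of von Staudt and Mnëv, and a variant of the Lawrence extension of polytope theory (see Richter-Gebert, 1996).

## 3 Deep networks have spurious local minima at nearly every level

### 3.1 Preliminaries

The training set is $(x_i,y_i)\in\mathbb R^d\times\mathbb R^{d_Y}$, $i=1,\dots,n$. The network is fully connected, with biases. It has $L-1$ hidden layers of width $m$ with activation $h$, followed by an affine output layer. Its empirical risk is
$$
R(\theta)=\frac1n\sum_{i=1}^n\psi(\hat y_i(\theta)-y_i).
$$
A local minimum is *spurious* if it is not global. Let $R_{\rm const}$ be the risk of the best constant prediction.

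Put $r_i=\nabla\psi(\hat y_i-y_i)$. Predictions are *balanced* on a set $S$ of samples if
$$
\sum_{i\in S}r_i=0,\qquad \sum_{i\in S}r_i\hat y_i^{T}=0. \tag{1}
$$
The output layer can be composed with any affine map, so every local minimum is balanced on the whole sample. For convex $\psi$, its risk is therefore at most $R_{\rm const}$.

A pivot is a group of samples whose best piecewise affine fit holds its kinks at one particular sample.

**Definition 1 (Pivot).** A pivot consists of a sample $q$, the *center*; two disjoint sets $A_q^+,A_q^-$ of other samples, the *wings*; and two bases $\mathcal Z_q^+,\mathcal Z_q^-$ of the affine functions vanishing at $x_q$, whose elements are the *hinges*. Write $C_q=\{q\}\cup A_q^+\cup A_q^-$. We require the following for both signs $s$.

1. Each $z\in\mathcal Z_q^s$ is positive on $A_q^s$ and negative on $A_q^{-s}$.
2. Among the functions $f_q+\sum_z\gamma_z z_+$, with $f_q$ affine and $\gamma_z\in\mathbb R^{d_Y}$, some minimizer $\phi_q$ of the loss on $C_q$ satisfies $\langle g_q^s,\gamma_z\rangle>0$ for all $2d$ hinges $z$. Here $g_q^s=-\sum_{i\in A_q^s}r_i$, evaluated at $\phi_q$.

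### 3.2 Main result

Throughout, $C$ is a sufficiently large absolute constant and $K=2d+8d_Y+40$.

**Assumption 1.** The activation is continuous, has finitely many linear pieces, and is not affine. The function $\psi$ is strictly convex and continuously differentiable, with minimum $\psi(0)=0$.

**Assumption 2.** The inputs are distinct, and $d\ge2$.

**Assumption 3.** The width satisfies $m\ge C(d+d_Y)^2$.

**Assumption 4.** The sample contains $K$ disjoint pivots with the following properties.

- Their centers affinely span $\mathbb R^d$.
- Each hinge is negative on the other pivots and vanishes at no sample except its center.
- The convex hull of a center and one of its wings contains no further input.
- The *bulk* $B$, the set of samples on which all hinges are negative, has at least $2d_Y+1$ elements.

Section 4 shows that Assumption 4 is typical. Let $\Gamma$ be the set of centers, and define
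$$
R_-=\frac1n\sum_{q\in\Gamma}\sum_{i\in C_q}\psi(\phi_q(x_i)-y_i),\qquad
R_+=R_-+\frac1n\min_b\sum_{i\in B}\psi(b-y_i).
$$

**Theorem 1.** *Suppose that Assumptions 1–4 hold.*

*(a) If $L\ge C(d_Y^2+n/m)$, then every number in $[R_-,R_+]$ is within*
$$
\Lambda\,2^{-L/(Cd_Y^2)}
$$
*of the risk of a spurious local minimum. The constant $\Lambda$ depends only on the data and the loss.*

*(b) For every prediction vector that is balanced on $B$, there are spurious local minima $\theta_L$, for all large $L$, whose predictions on $B$ converge to it as $L\to\infty$.*

The theorem covers ReLU, leaky ReLU and the absolute value. When $m\ge n$, the depth threshold in (a) is independent of the sample size. For squared loss and scalar output, the balanced vectors on $B$ form a sphere of dimension $|B|-2$, and (b) says that local minima accumulate at all of its points.

### 3.3 Proof skeleton

The difficulty is that every weight is trainable, and a leaky activation cannot switch a neuron off. A perturbation can therefore carry information about the inputs along any path to the output. We design a network in which each such perturbation costs more than it gains. Appendix A gives the proof in three stages.

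**Stage (1): Enforcing affine dependencies.** We view a hidden layer as a configuration of points, one for each sample. Neurons with kinks at the centers test whether a face of the configuration remains flat. One feature collects all violations of these tests.

**Stage (2): Placing the bulk on a lattice.** A bounded number of centers can be reused indefinitely to construct exact midpoints. This fixes the bulk samples at any prescribed $\ell$-bit integer vectors, up to an affine map and an error controlled by the violations.

**Stage (3): From constraints to local minima.** (a) We feed the violations into the predictions on the pivots, where they act as an exact penalty. (b) We show that the resulting minima are spurious, and vary the integer vectors.

## 4 The picture is typical and the rate is sharp

### 4.1 Main results

**Theorem 2 (Pivots are typical).** *Let Assumption 1 hold and $d\ge2$. Draw the samples independently from a distribution with bounded labels. Suppose that one of the following holds.*

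- *(N) The pair $(x,y)$ has an almost everywhere continuous density.*
- *(F) The loss is squared, $d_Y=1$, the input has an almost everywhere continuous density, and $y=f(x)$ for a $C^2$ function that is not affine on any nonempty open set.*

*For each $\epsilon>0$ there is $c>0$ such that, for all large $n$, with probability at least $1-e^{-cn}$, Assumptions 2 and 4 hold and*
$$
|B|\ge(1-\epsilon)n,\qquad R_-\le\epsilon,\qquad R_+\ge R_{\rm const}-\epsilon.
$$

*Moreover, every dataset with distinct inputs and at least $2d_Y+1$ samples is the bulk of a dataset satisfying Assumption 4 that has only $K(2d+3)$ additional samples.*

**Theorem 3 (Number of levels).** *Let the loss be squared, let $h$ have $p_h$ pieces, and let the network have $P$ parameters. For any data, the local minima have at most*
$$
(2p_h)^{nmL}\,5^{\,P+n(mL+d_Y)}
$$
*distinct risks.*

**Corollary 1.** *Fix data and a width satisfying Assumptions 1–4, with squared loss and labels that are not constant on $B$. The number of distinct risks of spurious local minima is $2^{\Theta(L)}$ as $L\to\infty$.*

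The upper bound is Theorem 3. The lower bound follows from Theorem 1(a), since $R_+>R_-$.

### 4.2 Discussions and proof techniques

**The interval and the rate.** No local minimum lies outside $[0,R_{\rm const}]$, so the interval in Theorem 1 is asymptotically the largest possible. By Theorem 3, the gaps cannot shrink faster than exponentially in $L$ under squared loss.

**Minima worse than a linear model.** If the best affine fit has risk below $R_+$, deep networks have local minima that are worse than this fit. This holds even for strictly increasing activations, where no neuron can be dead.

**Techniques.** Being a pivot is an open condition that is invariant under rescaling the inputs. A large sample therefore contains isolated pivots at scale $n^{-1/d}$. We do not estimate the required $n$, which may be very large in high dimension. Theorem 3 uses the deformation method of real algebraic geometry (Basu, Pollack and Roy, 2006). Both proofs are in Appendix B.

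## 5 Conclusion and future directions

For deep piecewise linear networks on typical regression data, local optimality says almost nothing about the predictions beyond equation (1). Three questions remain open.

- **Other data and losses.** Can Assumption 4 be removed, and does the theorem hold for cross-entropy?
- **Shrinking widths.** Our tests need a layer as wide as the one being tested. Strictly pyramidal networks may behave differently.
- **Training.** We make no claim about how often gradient methods reach these minima.

## A Proof of Theorem 1

Both parts follow from an exact statement, in which $C_0$ is an absolute constant.

**Proposition 1.** *Under Assumptions 1–4, the bulk has an ordering, depending only on the data, with the following property. Let $B'$ be a nonempty initial segment, let $1\le k\le d_Y$ and $\ell\ge1$, and let*
$$
v_i\in\mathbb Z^k\cap[2^\ell,2^{\ell+1})^k,\qquad i\in B',
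$$
*be constant on each of $\rho$ consecutive blocks. If $L\ge C_0(n/m+\rho k\ell)$, then some spurious local minimum predicts the best-fitting affine function of $v_i$ on $B'$, the function $\phi_q$ on each $C_q$, and the label on every other sample.*

Put $I=B\cup\bigcup_qC_q$, and let $J$ consist of the remaining samples. From now on, $r_i$ is evaluated at the predictions of Proposition 1.

### A.1 Conventions

**The activation.** Choose a turning point $t_0$ and a side of it with nonzero slope $s_0$. For small $\lambda$ of the corresponding sign and bounded $u$,
$$
h(t_0+\lambda u)=h(t_0)+\lambda s_0\,\sigma(u),\qquad \sigma(u)=u+\kappa u_-,\quad\kappa\ne0.
$$
Near any given parameter, an invertible affine change of parameters therefore turns a network with activation $\sigma$ into one with activation $h$ and the same predictions. We work with $\sigma$.

**Features.** We construct a parameter $\theta^0$ that depends on a small $\eta>0$ and a large $M$. *Nominal* values are values at $\theta^0$. We study a nearby $\theta$, and put $\delta=\|\theta-\theta^0\|$.

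A *feature* is a fixed affine combination of the outputs of one layer, viewed as a function on the samples. A neuron has *input* $u$ if its nominal weights and bias are the coefficients of the feature $u$. We use two devices.

- A *copy* of $u$ has input $u+b$, where the constant $b$ makes this nominally positive on every sample. We subtract $b$ from its output and call the result $u$ again. Unused neurons are copies of $0$, and are called *idle*.
- Suppose $w$ is nominally nonzero on the samples concerned, and put $S=\{w<0\}$. For small fixed $\mu>0$, two neurons and a copy give the *gate*
$$
1_Su:=\frac{\sigma(w)+\mu u-\sigma(w+\mu u)}{\kappa\mu}.
$$
Nominally, it equals $u$ on $S$ and zero on the other samples concerned.

**Errors.** Only two kinds of neurons will have nominal preactivation zero at a center: hinge neurons in the first layer, and *probes* in later layers. Sum the absolute values of the actual preactivations over these neuron–center pairs. Call the sum $\tau$ for hinge neurons and $\zeta$ for probes, and put
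$$
\varepsilon=\eta\tau+\zeta.
$$
All estimates hold for small $\eta$, and for $\delta$ small in terms of $\eta$ and $M$. Constants in error bounds $O(\cdot)$ are independent of $\eta,M,\theta$. The symbol $o(\cdot)$ refers to $\delta\to0$ with $\eta,M$ fixed. In particular, $\delta(\tau+\zeta)=o(\varepsilon)$. Constants in counts of neurons, layers and moves are absolute.

Let $c$ be a bounded zero-sum vector on the samples. Suppose its pairing with each neuron of a layer is at most a constant, possibly depending on $\eta,M$, times $\tau+\zeta$. If a neuron of the next layer has input $u$ with one strict nominal sign on the support of $c$, then
$$
\langle c,\text{output}\rangle=(\text{slope of }\sigma)\,\langle c,u\rangle+o(\varepsilon). \tag{2}
$$
Indeed, its bias cancels and its weights change by at most $\delta$. Up to $o(\varepsilon)$, a copy thus preserves $\langle c,u\rangle$. A gate multiplies it by $1$ if the support lies inside $S$, and by $0$ if it lies outside.

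**Defects.** For a function $u$ on the samples, define its *defects*
$$
D_q^s(u)=\sum_{i\in A_q^s}r_i\,(u(i)-u(q)),\qquad D_q=D_q^++D_q^-.
$$
The optimality of $\phi_q$ implies that $D_q^s$ vanishes on affine functions of $x$, and that $D_q(u)=\sum_{i\in C_q}r_iu(i)$. If $u$ is positive on $A_q^s$ and negative on $A_q^{-s}$, then
$$
D_q^s(u_+)=D_q^s(u)+g_q^s\,u(q)_-,\qquad D_q^{-s}(u_+)=g_q^{-s}\,u(q)_+. \tag{3}
$$
On each pivot, every neuron will nominally either have one strict sign, or vanish at the center with opposite strict signs on the wings. By induction using (3), the defects of all neurons are $O(\tau+\zeta)$ before the last hidden layer. Hence (2) applies to defects.

### A.2 Stage (1)

**The first layers.** The first layer contains copies of the coordinates of $x$, and a neuron with input $z$ for each hinge $z$. Its actual preactivation $\tilde z$ is affine in $x$. The feature $a_z=z+(\sigma(z)-z)/\kappa$ is nominally $z_+$, and in general equals $\tilde z_+$ plus an affine function. By (3) and Definition 1, there is $c_0>0$ with
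$$
\sum_{q\in\Gamma}\ \sum_{z\in\mathcal Z_q^+\cup\mathcal Z_q^-}\langle\gamma_z,D_q(a_z)\rangle\ge c_0\tau. \tag{4}
$$

In the nominal coordinates $(x,(a_z)_z)$, each $j\in J$ lies outside the convex hull of $I$. To see this, choose $\mathcal Z_q^s$ containing a hinge positive at $x_j$. The vector $(z_+)_{z\in\mathcal Z_q^s}$ is entrywise positive on $A_q^s$ and zero on the rest of $I$. If its nonzero value at $j$ were a convex combination of these values, it would be entrywise positive. Since the hinges form a basis, $x_j$ would lie in the convex hull of the center and the wing, contrary to Assumption 4.

Lemma 6 in Section A.5 now supplies features $\chi$ and $\bar y$ that are nominally zero on $I$ and equal $1$ and $y$ on $J$. This takes $O(1+n/m)$ layers.

Choose $\alpha_z\in\mathbb R^d$ such that $x-x_q=\sum_{z\in\mathcal Z_q^s}\alpha_z z(x)$ for each $q,s$. The vector feature
$$
\bar x=x-\sum_z\alpha_za_z
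$$
is nominally $x$ on $B$ and constantly $x_q$ on $C_q$.

**Standard layers.** The next layer is our first *standard* layer. Such a layer consists of idle neurons and copies of two groups of features.

- The *payload*, initially $\bar x$, is nominally constant on each pivot. Its nominal values on $\Gamma\cup B$ form the *configuration*. We discard coordinates that are affinely redundant on the configuration.
- The *auxiliary features* are initially $\eta a_z,\chi,\bar y$ and a *penalty feature* $p=0$. Nominally they vanish on $\Gamma\cup B$. On each wing they equal $\eta$ times an affine function that vanishes at the center and is independent of $\eta$.

Stage (2) adds $dK$ more auxiliary features. All idle neurons, and all auxiliary features other than $p$, have defects $O(\eta\tau)+o(\varepsilon)$ by (2). We call the payload *clean* if all its defects are $o(\varepsilon)$.

The payload will have $O(K)$ coordinates, and there are $O(K^2)$ auxiliary features. By Assumption 3, most neurons of a standard layer are idle.

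**Relations.** Let $H$ be the actual output matrix of the current layer. A *relation* is a zero-sum vector $c(\theta)$, supported on $\Gamma\cup B$ and convergent as $\theta\to\theta^0$, such that
$$
Hc=O(\varepsilon).
$$
This is required of all $m$ neurons. We write $t\sim t'$ when $t-t'$ is a relation. A sample $i$ is *anchored* to $Z\subset\Gamma$ if $\mathbf e_i\sim\sum_{q\in Z}\beta_q(\theta)\mathbf e_q$ for some coefficients $\beta_q$.

**Lemma 1.** *In the first standard layer, every bulk sample is anchored to any $d+1$ affinely independent centers.*

*Proof.* Start with the barycentric coefficients of the input. The corresponding vector $c$ annihilates affine functions, so its pairing with each first-layer neuron is $O(\tau)$. By (2), its pairing in the standard layer is $O(\tau)$ for the payload and $O(\varepsilon)$ for the other neurons.

Change the coefficients by $O(\tau)$ to make the payload pairing exactly zero. The other neurons are constant on the centers up to $O(\delta)$, so their pairings change by $O(\delta\tau)=o(\varepsilon)$. ∎

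**Moves.** Three moves lead from one standard layer to another. Each uses at most three layers, with weights independent of $\eta$ and $M$.

A *map* applies an affine map to the payload, using copies.

A *cut* splits the configuration by a hyperplane that misses it. We gate the payload and the constant $1$, which places the two parts in affinely independent subspaces. We may use up to $K+1$ hyperplanes at once if the sets they cut off are disjoint or nested. This needs $O(K^2)$ neurons.

We call the affinely independent parts of a configuration *bodies*. Each body is a face of the convex hull, and a map can move different bodies by different affine maps.

A *test* is applied to a face $F$ of the convex hull, possibly the whole hull. Let $Z$ be the set of centers on $F$. We require that every bulk sample on $F$ is anchored to $Z$. If $F$ is proper, we also require a clean payload.

To perform the test, choose affine functions $w_0,\dots,w_e$ of the payload that vanish on $F$, are positive on the rest of the configuration, and span all affine functions vanishing on $F$. For the whole hull, take only $w_0=0$. Put
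$$
\omega=\sum_q\Big(\sum_{z\in\mathcal Z_q^+}\eta a_z-\sum_{z\in\mathcal Z_q^-}\eta a_z\Big).
$$
The payload and auxiliary features are carried along by copies. The probes occupy two layers.

1. In the first, each idle neuron $u$ is replaced by a probe with input $w_0+\omega+\mu u$.
2. In the second, these positions are available again. They hold probes with inputs $w_j+\omega$ for each $j$, and $w_0+\omega+\mu u$ for each auxiliary feature $u$.

Choose $\mu>0$ independent of $\eta$ so that $|\mu u|<|\omega|$ nominally on the wings. For $q\in Z$, each probe is then nominally zero at $q$, positive on $A_q^+$ and negative on $A_q^-$. For small $\eta$, it is positive on all other pivots.

In the layer after each probe, we add
$$
\lambda\,(\text{output of the probe}-w)/\kappa \tag{5}
$$
to $p$. Here $w$ is the payload part of the probe's input, read from the copies, and $\lambda>0$ is a weight attached to the test. This preserves the stated nominal form of the auxiliary features.

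**Lemma 2.** *A relation survives maps, tests, and cuts that do not split its support. After a test of $F$, every sample on $F$ is anchored to any affine basis of $F$ contained in $Z$.*

*Proof.* Maps and cuts are covered by (2). The preactivation $z$ of a probe is $O(\varepsilon)$ on $Z$ by definition, and hence on the bulk samples of $F$ by anchoring. It is positive on the rest of the configuration. Thus $\sigma(z)=z+O(\varepsilon)$ on $\Gamma\cup B$, and relations survive.

Fix an affine basis $Z'\subset Z$ and a center $q\in Z$. In the layer before the test, choose coefficients summing to one such that
$$
\xi=Hc,\qquad c=\mathbf e_q-\sum_{q'\in Z'}\beta_{q'}\mathbf e_{q'},
$$
is orthogonal to the nominal direction space of $F$. This linear system is nonsingular at $\theta^0$, so the coefficients converge.

The preactivation of every probe pairs with $c$ to $O(\varepsilon)$. Copies and weight perturbations introduce errors $O(\delta|\xi|+\delta\varepsilon)$. Thus the nominal linear form of each probe, applied to $\xi$, is $O(\varepsilon+\delta|\xi|)$.

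By subtraction, these forms span every coordinate outside the payload and the linear parts of all $w_j$. Their common kernel is therefore the direction space of $F$. It follows that $|\xi|=O(\varepsilon+\delta|\xi|)$, so $\xi=O(\varepsilon)$. For bulk samples, substitute these relations into their anchorings to $Z$. ∎

For each center $q$, fix one of its coefficients $\gamma_z$ and call it $\gamma_q$.

**Lemma 3.** *For any finite sequence of moves, the test weights can be chosen independently of $\eta$ so that, at the end and for some $c_1>0$,*
$$
\sum_q\langle\gamma_q,D_q(p)\rangle\ge c_1\zeta-O(\eta\tau)-o(\varepsilon). \tag{6}
$$

*Proof.* Let $\zeta'$ be the part of $\zeta$ from the tests performed so far. We prove (6) with $\zeta'$ in place of $\zeta$, together with
$$
D_q^s(p)=O(\zeta'+\eta\tau)+o(\varepsilon).
$$
Both statements hold initially and survive maps and cuts by (2).

Consider a probe of the next test, with actual preactivation $z$. Its increment (5) is $\lambda(z_-+(z-w)/\kappa)$. The payload parts of $z$ and $w$ cancel to first order, so the defects of $z-w$ are $O(\zeta'+\eta\tau)+o(\varepsilon)$. The same holds for $z$, because either $w=0$ or the payload is clean.

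For $q\notin Z$, the function $z_-$ vanishes on $C_q$. For $q\in Z$, equation (3) gives
$$
D_q^+(z_-)=g_q^+z(q)_-,\qquad D_q^-(z_-)=g_q^-z(q)_+-D_q^-(z).
$$
This proves the new upper bound. If $\zeta''$ is the part of $\zeta$ from the new test, Definition 1 also shows that the left side of (6) changes by at least
$$
\lambda\big(c\,\zeta''-O(\zeta'+\eta\tau)\big)-o(\varepsilon)
$$
for some $c>0$. Choose $\lambda$ so small that the term $\lambda O(\zeta')$ uses at most half of the previous lower bound. ∎

### A.3 Stage (2)

**Lemma 4.** *There is a sequence of $O(\rho k\ell)$ moves after which:*

- *each center is a separate body;*
- *$B\setminus B'$, if nonempty, is a body of distinct points;*
- *$B'$ is a body with sample $i$ at $v_i$;*
- *every $c\in\mathbb R^{B'}$ with $\sum c_i=0$ and $\sum c_iv_i=0$ is a relation.*

The proof occupies this section. A center is *free* when it forms a body by itself.

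**Step (a). Put the bulk on a line.** Each center is a vertex of the initial hull, as any of its hinges shows. Choose $d+1$ affinely independent centers $Z_0$, anchor $B$ to them by Lemma 1, and cut off every other center.

Fix $q_0\in Z_0$. Choose a linear function $\pi$ that is injective on $B$ and satisfies $\pi(x_{q_0})<\min_B\pi$. Order $B$ by decreasing $\pi$.

Keep $B\cup Z_0$ in place, and map the free centers to generic interior points of the simplex of $Z_0$, close to $x_{q_0}$. Let $Z_1$ be the $d+1$ of them with the largest values of $\pi$. Test the whole hull, which anchors $B$ to $Z_1$. Then cut off each center of $Z_0$.

In these two cuts, retain as payload only the indicators of the centers cut off and the coordinates gated to the remaining body. By (2), the payload then has defects $o(\varepsilon)$ on the pivots cut off, and later moves preserve this. The payload is therefore clean from now on.

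When $q$ is first cut off, also retain the auxiliary vector feature $\eta b_q$, where $b_q=1_{C_q}(\bar x-x_q)$. Here $\bar x$ denotes the current payload coordinates, which have not yet been moved on $C_q$. The feature $b_q$ is nominally zero on $I$ and has defects $O(\tau)+o(\varepsilon)$. By (2), the feature
$$
x^{(q)}=x_q+b_q+\sum_z\alpha_za_z \tag{7}
$$
is nominally $x$ on $C_q$, and each of its coordinates has $D_q=o(\varepsilon)$.

Project the remaining body by $\pi$, and free the centers to the left of $Z_1$. We obtain the *source*, a line containing $Z_1$ with the bulk to its right. There are $K-d-1\ge8k+38$ free centers.

**Step (b). Build pins.** A *pin* at a point $u$ consists of four centers placed at
$$
u+\mathbf a,\quad u+2\mathbf a,\qquad u+\mathbf a',\quad u+2\mathbf a',
$$
where $\mathbf a,\mathbf a'$ are *private* coordinate directions, used by no other sample. The two pairs are its *legs*.

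Form $2k+9$ pins as separate bodies, and test each one. Lemma 2 gives a relation among its four centers. After normalization this reads $t\sim t'$, where $t$ and $t'$ are affine combinations supported on the two legs, with coefficients tending to $(2,-1)$. We call $t$ the *tip*. No pin is split before the final cuts, so this relation persists.

A body will consist of a base space together with the private directions of its pins. Its other samples lie in the base space and are called *bare*. The tip of a bare center $q$ is $\mathbf e_q$.

**Lemma 5.** *Let $T$ be a set of pins and bare centers of one body, whose base positions span a flat $\Pi$. Suppose an affine function on the base space vanishes on $\Pi$ and is positive on all bare samples of the body outside $T$. Choose members of $T$ whose positions form an affine basis of $\Pi$. After two tests, every tip in $T$ is related by $\sim$ to an affine combination of their tips. In particular, if $\Pi$ is a point, all tips in $T$ are related.*

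*Proof.* The first legs of the pins in $T$, together with the bare centers in $T$, form a face. To expose it within the body, add a large multiple of the private coordinates of all other legs to the given function. The second legs give another face in the same way. Neither contains a bulk sample. Test both.

Their nominal direction spaces $V,V'$ intersect exactly in the direction space of $\Pi$. Given a tip $t$, choose an affine combination of the basis tips such that $\xi=H(t-\sum\beta_jt_j)$ is orthogonal to $V\cap V'$. The coefficients converge, as in Lemma 2.

By the first test, $\xi$ is within $O(\varepsilon)$ of a subspace converging to $V$. Every tip of a pin may be replaced by its equivalent on the second leg, so the same holds for $V'$. Hence
$$
|\xi|=O\big(\operatorname{dist}(\xi,V)+\operatorname{dist}(\xi,V')\big)\le O(\varepsilon)+o(1)|\xi|. \qquad∎
$$

**Step (c). Construct exact midpoints.** Put three pins at $-1,0,1$ on a line, as a separate body called the *ruler*. By Lemma 5, their tips satisfy
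$$
s_0\sim\beta s_-+(1-\beta)s_+
$$
for some $\beta=\beta(\theta)$. We do not control $\beta$, but this same relation persists whenever the ruler is moved.

Suppose another body has pins at $u-u',u,u+u'$, where $u'\ne0$, with tips $t_-,t_0,t_+$. Suppose these positions lie outside the convex hull of its bare samples. Map the ruler onto them, keeping its private directions. Apply Lemma 5 to the three coinciding pairs, and cut the ruler off using the sum of its private coordinates. Repeat with the ruler reversed. We get
$$
t_0\sim\beta t_-+(1-\beta)t_+,\qquad t_0\sim\beta t_++(1-\beta)t_-.
$$
Averaging eliminates $\beta$:
$$
t_0\sim\tfrac12(t_-+t_+). \tag{8}
$$
This takes a bounded number of moves.

**Step (d). Construct lattice points.** Create a *target* body with base space $\mathbb R^k\times\mathbb R$. Its last coordinate is the *height*. Let $E_0=0$, and let $E_1,\dots,E_k$ be the unit vectors of $\mathbb R^k$. Place *frame* pins at $(E_j,\nu)$ for $0\le j\le k$ and $\nu\in\{0,1\}$, with tips $t_{j,\nu}$. Define
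$$
[v]_\nu=t_{0,\nu}+\sum_{j=1}^k v^{(j)}(t_{j,\nu}-t_{0,\nu}).
$$
A pin at $(v,\nu)$ is *exact* if its tip is related to $[v]_\nu$. The frame pins are exact.

During this step, all bare samples of the target have height strictly between $0$ and $1$. Step (c) is thus available at both heights. By (8), if two of its three pins are exact, so is the third.

From an exact pin at $v\ne0$, we obtain one at $2v$ by reflecting $0$ in $v$. For nonnegative $v\ne E_j$, we obtain one at $v+E_j$ by taking the midpoint of $v$ and $E_j$ and doubling it. Start from $E_1$, build $E_1+\dots+E_k$, and then read binary digits. This reaches any integer vector of $[2^\ell,2^{\ell+1})^k$ in $O(k\ell)$ moves.

A working pin that is no longer needed is cut off through its private coordinates and reused. This does not affect the exactness of the others, whose relations involve only themselves and the frame. Four working pins suffice to reach both $(v,0)$ and $(v,1)$. With the ruler and the frame, this accounts for the $2k+9$ pins.

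**Step (e). Transfer the blocks.** Consider the rightmost block of $B'$ still in the source, with prescribed vector $v$. Map two free centers $q,q'$ onto the source line, just to the left and right of the block. Test the source, whose bulk samples are anchored to $Z_1$. By Lemma 2, the block is now anchored to $\{q,q'\}$. Cut it off together with these two centers.

Construct exact pins at $(v,0)$ and $(v,1)$. Map the segment from $q$ to $q'$ onto the segment between these points. Apply Lemma 5 at its two ends, using the height at one end and one minus the height at the other. This gives $\mathbf e_q\sim[v]_0$ and $\mathbf e_{q'}\sim[v]_1$. Each sample of the block therefore satisfies
$$
\mathbf e_i\sim\beta_i[v_i]_0+(1-\beta_i)[v_i]_1. \tag{9}
$$
Cut off $q,q'$ and the working pins. Relation (9) survives, and the block remains at heights strictly between $0$ and $1$. Repeat for all blocks.

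Finally, project out the height. The frame pins now coincide in pairs at the points $E_j$. These points are outside the convex hull of the $v_i$, whose coordinates are at least $2$. Lemma 5 gives $t_{j,0}\sim t_{j,1}$, so (9) becomes
$$
\mathbf e_i\sim[v_i]_0.
$$
The right side is affine in $v_i$. Hence every affine dependency of the $v_i$ is a relation supported on $B'$.

Cut the frame away from $B'$, and $Z_1$ away from $B\setminus B'$. The centers occupy distinct points, so nested cuts separate them all. This proves Lemma 4. ∎

### A.4 Stage (3)

**Step (a). Construct the local minimum.** Perform the moves of Lemma 4, with test weights from Lemma 3. Insert identity maps to reach the prescribed depth. Put $B''=B\setminus B'$. Lemma 6 supplies a feature $\bar y'$ that is nominally $y$ on $B''$, using neurons positive on $I\setminus B''$.

Let $Y^*$ be a payload feature that nominally gives the best-fitting affine function of $v_i$ on $B'$. Choose numbers $\beta_z$, independent of $\eta$, such that $p=\eta\sum_z\beta_za_z$ nominally on the pivots. The last hidden layer consists of gates, and the output is
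$$
\hat y=1_{B'}Y^*+1_{B''}\bar y'+1_J\bar y+\sum_q1_{C_q}U_q,
$$
where
$$
U_q=f_q(x^{(q)})+\sum_{z\in\mathcal Z_q^+\cup\mathcal Z_q^-}\gamma_za_z+M\gamma_q\Big(p-\eta\sum_z\beta_za_z\Big).
$$
These gates are valid on all samples. For $J$ use $w=\frac12-\chi$. For each other set use $\frac12$ minus its body indicator, plus a large multiple of $\chi$. The nominal predictions are those of Proposition 1.

We estimate $\sum_i\langle r_i,\hat y_i(\theta)\rangle$. The vectors $r_i$ vanish on $J\cup B''$. On $B'$, optimality of the affine fit makes each coordinate of $r$ an affine dependency of the $v_i$. By Lemma 4 and (2), this part contributes $O(\varepsilon)$, with a constant independent of $M$ and $\eta$.

On the pivots, use (2), (4), (6) and (7). Altogether, for constants $C_1,C_2$ independent of $M$ and $\eta$,
$$
\sum_i\langle r_i,\hat y_i(\theta)\rangle
\ge c_0\tau+M(c_1\zeta-C_1\eta\tau)-C_2(\eta\tau+\zeta)-o(\varepsilon).
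$$
First take $M=(C_2+1)/c_1$. Then take $\eta\le c_0/(MC_1+C_2+1)$, small enough for all the tests. The right side is at least $\varepsilon-o(\varepsilon)$, which is nonnegative near $\theta^0$.

At $\theta^0$ the left side is zero, by optimality of the fits on $B'$ and on the pivots. Convexity now gives
$$
R(\theta)-R(\theta^0)\ge\frac1n\sum_i\langle r_i,\hat y_i(\theta)-\hat y_i(\theta^0)\rangle\ge0.
$$
Thus $\theta^0$ is a local minimum.

**Step (b). Show that the minima are spurious and dense.** Since $g_q^s\ne0$, we have $R(\theta^0)\ge R_->0$. Lemma 6, applied to the inputs with $I'=\emptyset$, shows that the same architecture attains risk zero. This proves Proposition 1.

For Theorem 1(a), let $F_j$ be $1/n$ times the least loss of a constant on the first $j$ bulk samples. Fix $j\ge2d_Y+1$, let $B'$ consist of these samples, and put $k=d_Y$. Make each of the last $2d_Y$ samples a block, and let the others form one more block.

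Let $\mathcal V$ be the set of real $k\times j$ matrices $v$ that are constant on blocks and whose rows, together with the constant row, are independent. Modulo constants, these are the $k\times2k$ matrices of full rank. Hence $\mathcal V$ is path connected.

Let $\Phi(v)$ be $1/n$ times the least loss of an affine function of $v_i$ on $B'$. The function $\psi$ is coercive, so the minimizing coefficients are locally bounded on $\mathcal V$. Thus $\Phi$ is locally Lipschitz there. It takes the following values.

- It equals $F_j$ when the rows of $v$ are orthogonal to the constant row and to the $d_Y$ gradient rows at the best constant. There is room for such a choice, since there are $2d_Y+1$ blocks.
- It is at most $F_{j-1}$ when one row is the indicator of the last sample.
- For $j=2d_Y+1$, it is zero when the rows and the constant row span the label rows.

As $j$ varies, finitely many compact paths therefore have $\Phi$-images covering $[0,F_{|B|}]$. Translation and scaling of $v$ preserve $\Phi$, so we may assume that all entries along these paths lie in $[1,3/2]$.

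Replacing $v$ by $\lfloor2^\ell v\rfloor$ changes $\Phi$ by at most $\Lambda2^{-\ell}$. For large $\ell$ this follows from the Lipschitz property. The remaining $\ell$ are covered by enlarging $\Lambda$. Proposition 1 gives a spurious local minimum with risk $R_-+\Phi(\lfloor2^\ell v\rfloor)$. The depth assumption permits $\ell=\lfloor L/(6C_0d_Y^2)\rfloor$, which proves (a).

For (b), take $B'=B$ with singleton blocks. By convexity, a balanced prediction is the best affine function of itself. If it is constant, use constant $v$. Otherwise, choose affine coordinates $v$ of full rank for its values, scaled into $[1,3/2]$. The spaces of affine functions of $\lfloor2^\ell v\rfloor$ converge to the corresponding space for $v$. Strict convexity and coercivity imply that the best fits converge. Proposition 1 lets $\ell$ tend to infinity with $L$. ∎

### A.5 A preparation lemma

**Lemma 6.** *Let $I',J'$ be disjoint sets of samples. Suppose that, in the nominal values of a list of features, the samples of $J'$ are distinct and outside the convex hull of $I'$. Then there are affine functions $u_1,\dots,u_{|J'|}$ of the list, nominally positive on $I'$, with the following property. Every function on $J'$, extended by zero on $I'$, is nominally a linear combination of the features $(\sigma(u_t)-u_t)/\kappa$ on $I'\cup J'$.*

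*Proof.* The hull of $I'\cup J'$ has a vertex in $J'$. Remove it and repeat, obtaining an enumeration $j_1,j_2,\dots$. Choose $u_t$ negative at $j_t$, and positive on $I'$ and on all later samples. Nominally the stated features are $(u_t)_-$. They vanish on $I'$, and their values on $J'$ form a triangular matrix with nonzero diagonal. ∎

In each application, half the width suffices to copy the existing features and the partial sums. The other half computes the new neurons, so $O(1+|J'|/m)$ layers suffice. For a vector $c$ as in (2) that is supported on $I'$, each resulting feature pairs with $c$ to $o(\varepsilon)$.

## B Proofs of Theorem 2 and Theorem 3

### B.1 Pivots are typical

**Templates.** A *template* is a pivot, considered by itself, with $d+1$ samples in each wing and with the vectors $x_i-x_q$ of each wing spanning $\mathbb R^d$.

Templates are stable under small changes of inputs and labels, if the hinges are translated with the center. Indeed, the functions $1$ and $z_+$ are independent on the template, and their span contains the affine functions. If we fix the linear part of $f_q$, the remaining optimal coefficients are unique and continuous in the data. The defining inequalities are strict.

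Templates are also preserved by invertible affine changes of input, and by adding an affine function of $x$ to the labels. For squared loss, we may multiply the labels by any nonzero constant.

To construct one, take $\xi\in\mathbb R^{d+1}$ with distinct positive entries, and let $\xi^2$ be its entrywise square. For small $\alpha>0$, let $w$ be the least-norm solution of
$$
\langle w,\mathbf1\rangle=-1,\qquad\langle w,\xi\rangle=0,\qquad\langle w,\xi^2\rangle=-\alpha.
$$
Put $\lambda=\alpha/(|w|^2+2)$ and $\xi'=\xi^2+\lambda w-2\lambda\mathbf1-\xi$. Then $\xi'\perp w$, and $\xi,\xi'$ are independent for small $\alpha$.

Place the center at $0$. Give the points of $A^+$ first coordinates $\xi$ and last coordinates $\xi'/N$, with $N$ so large that $|x^{(d)}|<x^{(1)}$ on this wing. Choose the other coordinate vectors to complete a basis of $w^\perp$. Obtain $A^-$ by reflecting the first coordinate.

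Let $z^\pm=x^{(d)}\pm x^{(1)}$. For $\mathcal Z^\pm$, choose a basis of linear functions close to $z^\pm/d$ whose sum is $z^\pm$. The vector equal to $w$ on each wing and $2$ at the center is orthogonal to all the functions fitted in Definition 1. This gives two choices of labels.

- *Labels near a given $y^*$.* For a small nonzero $b\in\mathbb R^{d_Y}$, predict $y^*+b\,((z^+)_++(z^-)_+)$. Choose the labels so that the gradients are $w_ib$ on the wings and $2b$ at the center. This is possible because $\nabla\psi$ is a homeomorphism between neighborhoods of zero. Then $g^s=\gamma_z=b$.
- *Labels $(x^{(1)})^2$, with $\psi(t)=t^2/2$.* Predict $2\lambda+(N-1)x^{(d)}+(z^+)_++(z^-)_+$. The residuals are $\lambda w$ on each wing and $2\lambda$ at the center. Then $g^s=\lambda$ and $\gamma_z=1$.

Let $t_1,\dots,t_{d-1},\nu$ be an orthonormal basis. Map the coordinate directions to $t_1,\ \mu t_2,\dots,\mu t_{d-1},\ \mu^2\nu$. As $\mu\to0$, the directions of all hinge gradients tend to $\nu$. A quadratic form $Q$ pulls back to a form tending to $Q(t_1)(x^{(1)})^2$.

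Consequently, there are templates with hinge directions arbitrarily close to $\nu$. Their labels can be taken near any $y^*$. For squared loss and scalar output, they can instead be given by any quadratic form that is nonzero on $\nu^\perp$.

**Placing the templates.** Choose an open halfspace of input probability in $(0,\epsilon/2)$, with inner unit normal $\nu$. It contains a point $x^*$ near which the density is bounded below. In case (N), this refers to the joint density near some $(x^*,y^*)$.

Let $G$ be the union of the halfspaces $\{\langle\nu',x-x'\rangle\ge0\}$ over a small neighborhood of $(x^*,\nu)$. By continuity of measure, we can keep its probability below $\epsilon/2$. In case (F), move $x^*$ and $\nu$ within this neighborhood so that the Hessian of $f$ at $x^*$ is nonzero on $\nu^\perp$.

Take the unit sphere through $x^*$ with outer normal $\nu$ there. Choose $K$ affinely spanning points on it close to $x^*$. At each, choose a template whose hinge directions are close to the outer normal. In case (F), its labels are given by the Hessian form at that point.

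Take sufficiently small balls about the $K$ points. If we put one dilated and translated template in each ball, the centers span $\mathbb R^d$, and each hinge is negative on the other balls and outside $G$.

Pack each ball with $\Theta(n)$ cubes of side $n^{-1/d}$. At least half of them have input probability $O(1/n)$. Call a cube *successful* if it contains exactly $2d+3$ samples and these lie within the stability tolerance of a fixed rescaled copy of the template. In case (F), only the inputs need to be specified. Taylor's formula then supplies the labels, up to an affine function, a scale factor, and an error that is uniformly small in a small ball.

Each prescribed sample has probability $\Omega(1/n)$. Each cube of probability $O(1/n)$ is therefore successful with probability bounded below. The number $S$ of successful cubes in a ball has mean $\Omega(n)$, and replacing one sample changes it by at most $2$. McDiarmid's inequality (1989) gives
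$$
\Pr(S=0)\le\exp\big(-(\mathbb ES)^2/(2n)\big)=e^{-\Omega(n)}.
$$

Choose one successful cube in each ball. It contains no further input, which gives the convex hull condition. The possible hinge directions are deterministic, so almost surely no hinge vanishes at a second sample. The inputs are almost surely distinct. By Hoeffding's inequality, at most $\epsilon n$ inputs lie in $G$, except with exponentially small probability. Thus Assumption 4 holds with $|B|\ge(1-\epsilon)n$.

Bounded labels give $R_-=O(1/n)$. They also keep the best constant on $B$ bounded, so $R_{\rm const}\le R_++O(\epsilon)$. Decreasing $\epsilon$ gives the stated bounds.

For the last assertion, surround the given inputs by a large sphere. Put tiny templates at $K$ affinely spanning points on it, with hinge directions close to the outer normals. ∎

### B.2 The number of levels

For each hidden neuron and sample, record the open piece or turning point containing its preactivation. There are at most $(2p_h)^{nmL}$ records. Fix one.

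Treat the parameters, hidden preactivations and predictions as variables $\xi\in\mathbb R^N$, where $N\le P+n(mL+d_Y)$. Impose the layer equations with the recorded affine pieces, and fix the preactivations recorded at turning points. These equations have degree at most two. Let $F$ be the sum of their squares, and let $f$ be the quadratic risk.

A local minimum with this record gives a local minimum of $f$ on $\{F=0\}$. It suffices to show that the latter have at most $5^N$ values. Consider
$$
\Psi(\xi)=f(\xi)+\Lambda F(\xi)+\lambda\|\xi-a\|_6^6,\qquad\lambda>0.
$$
At a critical point, each $\xi_j^5$ equals a polynomial of total degree at most four in $\xi$. Let $\mathbf m(\xi)$ list the $5^N$ monomials with all exponents at most four. Repeated substitution gives $\Psi\mathbf m=T\mathbf m$ at every critical point, where the entries of the matrix $T$ are polynomials in $a,\Lambda,\lambda^{\pm1}$. Every critical value is therefore a root of $\det(cI-T)$.

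Let $Q_1(c,a,\lambda)$ be the leading coefficient of this determinant in $\Lambda$. Let $Q_2(c,a)$ be the coefficient of the lowest power of $\lambda$ in $Q_1$. Then $Q_2\ne0$, and its degree in $c$ is at most $5^N$.

Suppose $\xi^*$ minimizes $f$ on $\{F=0\}$ within a closed ball of radius $\varrho$ about $\xi^*$ in the norm $\|\cdot\|_6$. Put $c^*=f(\xi^*)$, and fix $a$ with $\|a-\xi^*\|_6<\varrho/2$.

Minimize $\Psi$ over this ball and let $\Lambda\to\infty$. Every limit point $\xi$ of the minimizers satisfies $F(\xi)=0$ and $\|\xi-a\|_6\le\|\xi^*-a\|_6$. It is thus interior, so the minimizers are eventually critical points. Along a subsequence, their values converge to a root of $Q_1(\cdot,a,\lambda)$ in
$$
\big[c^*,\ c^*+\lambda\|\xi^*-a\|_6^6\big].
$$
Letting $\lambda\to0$ gives $Q_2(c^*,a)=0$. This holds for an open set of $a$, and hence for all $a$. Any nonzero coefficient of $Q_2$, viewed as a polynomial in $a$, therefore vanishes at every such $c^*$. That coefficient has at most $5^N$ roots. ∎
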